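\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\opt{\mathsf{OPT}}
\def\Reg{\mathrm{Reg}}
\def\osc{\mathrm{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Logarithmic Regret for Multi-Objective {\it min-max} Online Convex Optimization without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with $K$ loss sequences, drawn i.i.d.\ over time from an unknown distribution, where an algorithm pays the largest of its $K$ total losses. Vaze and Mishra proved regret $O(\sqrt{T\log K})$ against the optimum of the mean losses, and $O(\sqrt{T(d\log T+\log K)})$ in dimension $d$ against the best action in hindsight. They asked whether logarithmic regret is possible for strongly convex losses.

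With the same assumptions and feedback, and a known horizon $T$, we obtain regret
\[
O\big(\min\{\sqrt{T\log K},\ \kappa\log K\log T\}\big)
\]
against both benchmarks. The number $\kappa$ measures the sensitivity of the saddle point of the mean problem and is not given to the algorithm. No strong convexity or smoothness is used. For any input distribution, $\kappa$ is finite after almost every small affine perturbation of the losses, so the regret is generically $O(\log T)$.

We also prove three lower bounds, all with one-dimensional strongly convex quadratic losses. The worst-case regret is $\Omega(\sqrt{T\log K})$, which answers the question above negatively in the minimax sense. The rate $\kappa\log T$ is necessary already for $K=2$. Finally, without knowledge of the horizon, regret of order $T^{1/3}$ is unavoidable even when $\kappa$ is a constant.
\end{abstract}

\section{Introduction}
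In online convex optimization (OCO) \cite{Hazan}, an algorithm repeatedly picks a point of a convex set $\cX\subset\R^d$ and then learns the convex loss that it must pay. Often one decision is judged by several criteria, such as the error of a classifier on each of several groups. Vaze and Mishra \cite{VM} modelled this as {\it min-max} OCO. After an algorithm $\cA$ picks $x_t$, a vector $\lambda_t=(f_t^1,\dots,f_t^K)$ of convex losses arrives. The costs of $\cA$ and of the best fixed action are
\[
C_\cA=\max_{k\le K}\sum_{t=1}^T f_t^k(x_t),\qquad C_\opt=\min_{x\in\cX}\max_{k\le K}\sum_{t=1}^Tf_t^k(x).
\]
An adversary can force $C_\cA-C_\opt=\Omega(T)$ \cite{VM}, so the $\lambda_t$ are taken to be i.i.d.\ with an unknown law $\cD$. Let $\mu(x)=\E\lambda_t(x)$ and $\bar C_\opt=T\min_x\max_k\mu_k(x)$. In the terminology of \cite{VM}, the \emph{true} and the \emph{expected} {\it min-max} static regret on $\cD$ are
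\[
R_\cA(T,\cD)=\E C_\cA-\E C_\opt,\qquad \bar R_\cA(T,\cD)=\E C_\cA-\bar C_\opt .
\]

The main theorem of \cite{VM} says that {\it Hedge} over the objectives, combined with online gradient descent (OGD) over $\cX$, has $\bar R_\cA=O(\sqrt{T\log K})$. A covering argument there gives $R_\cA=O(\sqrt{T(d\log T+\log K)})$, and the lower bound given is $\Omega(\sqrt T)$. This leaves two questions. What is the worst-case true regret? And can the regret be logarithmic, as it is in ordinary OCO with strongly convex losses?

The difficulty in the second question is that knowing the optimal action does not suffice. At that action several objectives are typically tied in the mean. Their realized totals drift apart by order $\sqrt T$, and the algorithm pays the largest. To do better, it has to cancel these fluctuations by the last round, while it is still learning how its actions affect each objective. We show that this can be done for almost every input.

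\section{Related Work}
We know of no improvement of the bounds of \cite{VM} for this model. We review the closest results in neighbouring models.

\subsection{Global Costs and Stochastic Constraints}
The maximum of several cumulative losses was studied for experts in \cite{EKMM}. Pairing a primal and a dual first-order method is the standard way to solve stochastic saddle-point problems at rate $T^{-1/2}$ \cite{NJLS}. For OCO with i.i.d.\ constraints, regret and violation $O(\sqrt T)$ were obtained in \cite{YNW}. With strongly convex losses, the recent work \cite{YLL} has regret $O(\log T)$ but violation $O(\sqrt T\log T)$. A logarithmic {\it min-max} regret requires logarithmic control of all the totals at once.

\subsection{Fast Rates in Games}
Logarithmic saddle-point regret is known for payoffs that are strongly convex and strongly concave \cite{RWX}. Our payoff is linear in the weights on the objectives, so it is never strongly concave. Instance-dependent bounds for self-play in matrix games with bandit feedback appear in \cite{ILTW}.

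\subsection{Online Resource Allocation}
Logarithmic rates are known in online allocation under nondegeneracy or growth conditions on the dual problem \cite{LY,Bray}. They cover regularized objectives such as max-min fairness \cite{MCTX}, and there are fast first-order methods for online linear programs \cite{Gao,Lyu}. The idea of spreading a past deviation over the remaining rounds comes from this literature \cite{JK}. In those models a request is seen \emph{before} the decision, so the algorithm can best-respond to its dual prices. Here the action comes first, and only values and subgradients at that action are seen. The primal solution must therefore be learned together with the dual one.

\subsection{Techniques that We Build On}
Inside each batch we use a betting algorithm in the style of \cite{MO,OP,CO}, with the reduction for constrained domains of \cite{CO}. Restarting a primal-dual method at its average iterate, to exploit an error bound, is due to \cite{AHLL,Fercoq}. Our inequality \eqref{eq:growth} is a version of the quadratic error bound of \cite{Fercoq}. Feeding a residual into later updates resembles error feedback \cite{Seide}. The new step is to carry both the residual and the bettor's wealth from batch to batch. This bounds the sum of all the normalized squared residuals on every sample path, with no tuning to the instance.

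\subsection{Our Contributions}
\begin{enumerate}[leftmargin=*]
\item \textbf{Upper bound.} One algorithm has both regrets $O(\min\{\sqrt{T\log K},\kappa\log K\log T\})$, where $\kappa$ is the sensitivity of Definition~\ref{def:kappa} (Theorem~\ref{thm:main}). The first term removes $\sqrt{Td\log T}$ from the true regret bound of \cite{VM}. The second replaces $\sqrt T$ by $\log T$ whenever $\kappa<\infty$.
\item \textbf{Lower bounds.} The minimax regret is $\Theta(\sqrt{T\log K})$, even for strongly convex losses. The rate $\kappa\log T$ is tight for two objectives. Our algorithm takes $T$ as an input, unlike that of \cite{VM}, and we show that a logarithmic rate requires this (Theorem~\ref{thm:lb}).
\item \textbf{Perturbed inputs.} Start from any $\cD$. After almost every small affine perturbation, the regret is $O(\log T)$. Averaged over a random perturbation of size $\sigma$, it is at most $\mathrm{poly}(d,K)\log^2T/\sigma$, uniformly in $\cD$ (Theorem~\ref{thm:generic}).
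\end{enumerate}

\section{Assumptions}\label{sec:assump}
Our assumptions are those of \cite{VM}. Throughout, $K,T\ge2$.

\begin{assumption}[Convexity and Lipschitzness]\label{as:1}
The set $\cX$ is compact and convex, with Euclidean diameter at most $D$. Each $f_t^k$ is convex and $G$-Lipschitz on $\cX$, with $|f_t^k|\le B$.
\end{assumption}
\begin{assumption}[Input and information]\label{as:2}
The $\lambda_t$ are i.i.d.\ with law $\cD$. After playing $x_t$, the algorithm sees, for each $k$, the value $f_t^k(x_t)$ and a subgradient $\nabla f_t^k(x_t)$ of norm at most $G$.
\end{assumption}

We translate and rescale so that $0\in\cX$ and $B=G=D=1$. In the original units, all regret bounds are multiplied by $\max\{B,GD\}$. The symbol $\lesssim$ hides absolute constants only.

\paragraph{Norms.} Let $\Delta_K$ be the probability simplex and $\cZ=\cX\times\Delta_K$. Put
\[
q=2\log_2K\ge 2,\qquad p=q/(q-1),\qquad L=\ln(17T).
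\]
For $z=(x,\theta)$ and $w=(u,v)$ in $\R^d\times\R^K$, define the mutually dual norms
\[
\|z\|=(\|x\|_2^2+\|\theta\|_p^2)^{1/2},\qquad \|w\|_*=(\|u\|_2^2+\|v\|_q^2)^{1/2}.
\]
Then $\cZ$ has diameter at most $3$, and $\|v\|_q\le\sqrt2\|v\|_\infty$. Let $\psi(w)=\frac12\|w\|_*^2$. The standard $(q-1)$-smoothness of $\frac12\|\cdot\|_q^2$ gives
\begin{equation}\label{eq:smooth}
\psi(w+h)\le\psi(w)+\ip{h}{\nabla\psi(w)}+\tfrac q2\|h\|_*^2,\qquad \|\nabla\psi(w)\|=\|w\|_*.
\end{equation}
By induction, martingale differences $\xi_t$ therefore satisfy
\begin{equation}\label{eq:mart}
\E\Big\|\sum_t\xi_t\Big\|_*^2\le q\sum_t\E\|\xi_t\|_*^2 .
\end{equation}

\paragraph{Sensitivity.} For $w=(u,v)$, let $\cS(w)$ be the set of saddle points on $\cZ$ of
\[
\theta^\top(\mu(x)+v)-\ip ux,
\]
where $x$ minimizes and $\theta$ maximizes. It is nonempty by the minimax theorem. The saddle-point inequalities give
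\begin{equation}\label{eq:saddle}
\theta^\top\mu(x')-\theta'^\top\mu(x)\ge\ip{w}{z'-z}\qquad\text{for } z=(x,\theta)\in\cS(w),\ z'=(x',\theta')\in\cZ .
\end{equation}

\begin{definition}\label{def:kappa}
Let $\osc(\rho)$ be the $\|\cdot\|$-diameter of $\bigcup_{\|w\|_*\le\rho}\cS(w)$. The sensitivity of $\cD$ at horizon $T$, and its sensitivity, are
\[
\kappa_T=\max\Big\{1,\ \sup_{\rho\ge T^{-1/2}}\frac{\osc(\rho)}{\rho}\Big\},\qquad \kappa=\sup_T\kappa_T .
\]
\end{definition}
These depend on $\cD$ only through $\mu$. We do not assume $\kappa<\infty$; in every case $\kappa_T\le3\sqrt T$. Fix $z^\star=(x^\star,\theta^\star)\in\cS(0)$. Then
\begin{equation}\label{eq:calm}
\|z-z^\star\|\le\kappa_T\big(\|w\|_*+T^{-1/2}\big)\qquad\text{for all $w$ and all } z\in\cS(w).
\end{equation}
We abbreviate the target rate as
\[
\cE_T=\min\{\sqrt{qT},\ \kappa_TqL\}.
\]

\section{Warmup}\label{sec:warmup}
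This section shows how the fluctuations can be cancelled when $\cD$ is known. The same argument lets us compare the two benchmarks.

Suppose that an algorithm picks $z_t=(x_t,\theta_t)\in\cZ$ before round $t$ and plays $x_t$. Let $\gamma_t$ be a subgradient of $\theta_t^\top\lambda_t$ at $x_t$ with $\|\gamma_t\|_2\le1$. Define
\[
g_t=(\gamma_t,-\lambda_t(x_t)),\qquad \Reg=\max_{z\in\cZ}\sum_{t=1}^T\ip{g_t}{z_t-z}.
\]
Write $\bar g_t$ for the conditional mean of $g_t$ given the past, and $\xi_t=g_t-\bar g_t$. Then $\|g_t\|_*\le2$ and $\|\xi_t\|_*\le4$. By convexity,
\begin{equation}\label{eq:lin}
\ip{g_t}{z_t-z}\ge\theta^\top\lambda_t(x_t)-\theta_t^\top\lambda_t(x)\qquad\text{for all } z=(x,\theta)\in\cZ.
\end{equation}
Summing with $x=x^\star$ and maximizing over $\theta$ gives $C_\cA\le\Reg+\sum_t\theta_t^\top\lambda_t(x^\star)$. Each term of the last sum has mean at most $\max_k\mu_k(x^\star)$. Hence
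\begin{equation}\label{eq:reduce}
\bar R_\cA(T,\cD)\le\E\,\Reg .
\end{equation}
This is the decomposition of \cite{VM} in linearized form. For {\it Hedge}+OGD, the textbook bounds for the two components give $\Reg\lesssim\sqrt{qT}$ on every path \cite{Hazan}.

\paragraph{A policy that knows $\cD$.} Extend each loss to the convex $1$-Lipschitz function $y\mapsto\min_{x\in\cX}\{f_t^k(x)+\|x-y\|_2\}$ on $\R^d$. For a random finite convex function on $\R^d$ with finite mean, every subgradient of the mean is the mean of a measurable selection of subgradients \cite{Bertsekas}. So if $z_t\in\cS(w)$, the first-order conditions for the saddle point allow us to select $\gamma_t$ with
\begin{equation}\label{eq:select}
\ip{\bar g_t}{z_t-z}\le\ip{w}{z_t-z}\qquad\text{for all }z\in\cZ.
\end{equation}
The policy spreads each noise term evenly over the later rounds, by setting
\[
w_t=-\sum_{s<t}\frac{\xi_s}{T-s},\qquad\text{so that}\qquad\sum_{t=1}^T(w_t+\xi_t)=\xi_T .
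\]
It rounds $w_t$ to a point $\tilde w_t$ of a fixed countable grid, with $\|\tilde w_t-w_t\|_*\le1/T$. It then picks $z_t\in\cS(\tilde w_t)$ and selects $\gamma_t$ as in \eqref{eq:select}. The rounding serves only to make these choices measurable.

Let $\ell_t=T-t+1$. By \eqref{eq:mart}, $\E\|w_t\|_*^2\le16q\sum_{i\ge\ell_t}i^{-2}\le32q/\ell_t$. By \eqref{eq:calm} and the diameter bound, $\E\|z_t-z^\star\|^2\lesssim\min\{1,\kappa_T^2q/\ell_t\}$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{t=1}^T\sqrt{q/\ell_t}\,\big(\E\|z_t-z^\star\|^2\big)^{1/2}\lesssim\cE_T .
\end{equation}
For every $z\in\cZ$, \eqref{eq:select} gives
\[
\sum_t\ip{g_t}{z_t-z}\le3+\sum_t\ip{w_t+\xi_t}{z_t-z^\star}+\ip{\xi_T}{z^\star-z}.
\]
The last term is at most $12$, and $\E\ip{\xi_t}{z_t-z^\star}=0$. By Cauchy--Schwarz, this policy has
\begin{equation}\label{eq:oracle}
\E\,\Reg\le15+\sqrt{32}\,\Gamma\lesssim\cE_T .
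\end{equation}
The policy cannot be run without $\cD$. However, its existence implies the following fact about the benchmarks, which replaces the covering argument of \cite{VM}.

\begin{lemma}\label{lem:bench}
$\bar C_\opt-\E C_\opt\lesssim\cE_T$.
\end{lemma}
The proof is in Appendix~\ref{app:bench}.

\section{Lower bounds on {\it min-max} static regret for all online algorithms}
The following bounds hold for randomized algorithms, even if all of $\lambda_t$ is revealed after round $t$.

\begin{theorem}\label{thm:lb}
Let $\cX=[-\frac12,\frac12]$. Each statement below holds with losses of the form $\frac12x^2+(\text{affine})$ that satisfy Assumptions~\ref{as:1} and~\ref{as:2} with $B=G=D=1$. Each also holds with $\bar R_\cA$ in place of $R_\cA$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $T\ge256\ln K$, then for every $\cA$ there is a $\cD$ with $R_\cA(T,\cD)\gtrsim\sqrt{T\log K}$.
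\item For $K=2$ and each $a\ge24$, there is a $\cD_a$ with $\kappa\le a$ such that, for all $T$ and all $\cA$, even those that know $\cD_a$,
\[
R_\cA(T,\cD_a)\ge\frac a{96}\Big(\ln\Big(1+\frac{12T}{a^2}\Big)-4\Big).
\]
\item If the decisions of $\cA$ do not depend on the horizon, then $\limsup_{T\to\infty}R_\cA(T,\cD_{24})/T^{1/3}>0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lb}. By (a), strong convexity does not improve the worst-case rate, so a logarithmic bound has to depend on the instance. Part (c) applies to the algorithm of \cite{VM}, whose step sizes do not involve $T$. A sharper analysis of that algorithm therefore cannot give the result of the next section.

\section{Stochastic i.i.d.\ input model}
We now match \eqref{eq:oracle} without knowing $\cD$ or $\kappa_T$.

\subsection{Algorithm}
Let $n=\lceil864qL\rceil$. If $T<nL$, we just run {\it Hedge}+OGD. Otherwise we cut the horizon into consecutive batches $I_1,\dots,I_J$, whose lengths $m_j$ grow, level off and then shrink, with
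\begin{equation}\label{eq:sched}
n\le m_j\le\frac{6T}L,\qquad m_1,m_J\le3n,\qquad\frac16\le\frac{m_{j+1}}{m_j}\le6,\qquad J\lesssim L.
\end{equation}
To construct them, let $P=\lceil T/(nL)\rceil$ and $b_j=n\min\{2^{j-1},2^{J-j},P\}$, where $J$ is the largest integer with $\sum_{j\le J}b_j\le T$. Raising $J$ by one at most triples this sum. So there are integers $m_j\in[b_j,3b_j]$ that add up to $T$. We have $nP\le2T/L$. At most $L$ indices have $b_j=nP$, and at most $2(1+\log_2P)$ do not. This proves \eqref{eq:sched}.

From now on, $g_t$ is formed with the observed subgradient $\gamma_t=\sum_k\theta_{t,k}\nabla f_t^k(x_t)$.

\begin{algorithm}[H]
\caption{Restarted betting with carried residuals (for $T\ge nL$)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} any $c_1\in\cZ$, $r_1=0$, $W_0=0$
\For{$j=1,\dots,J$}
\State $H\gets0$, \ $V\gets W_{j-1}+1$
\For{$\tau=1,\dots,m_j$, with $t$ the $\tau$-th round of $I_j$,}
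\State $y_t=c_j-\dfrac{V}{36q(m_j+\tau)}\nabla\psi(H)$ \ and \ $z_t=(x_t,\theta_t)=\arg\min_{z\in\cZ}\|y_t-z\|$
\State Let $\nu_t$ be the gradient of $\|\cdot\|$ at $y_t-z_t$, with $\nu_t=0$ if $y_t=z_t$
\State \textbf{Play $x_t$}, form $g_t$, and set $h_t=g_t+r_j/m_j+3\nu_t$
\State $V\gets V-\ip{h_t}{y_t-c_j}$, \ $H\gets H+h_t$
\EndFor
\State $W_j=V$, \ $r_{j+1}=H$, \ $c_{j+1}=\frac1{m_j}\sum_{t\in I_j}z_t$, \ $U_j=\sum_{i=2}^j\|r_i\|_*\|c_{i+1}-c_{i-1}\|$
\State \textbf{Guard:} if $U_j>\sqrt{qT}$, run a fresh copy of {\it Hedge}+OGD on all remaining rounds
\EndFor
\end{algorithmic}
\end{algorithm}

Three quantities pass between batches. The \emph{center} $c_j$ estimates the saddle point. The \emph{residual} $r_j$ is the imbalance left by earlier rounds, and batch $j$ works it off in equal parts, much as $w_t$ did in Section~\ref{sec:warmup}. The \emph{wealth} $W_j$ sets the step size, and grows when the residual is too large.

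The nearest point in line 5 is the Euclidean projection onto each factor of $\cZ$. Indeed, for any $p>1$ the $\ell_p$-nearest point of the simplex to $y$ has the form $(y-s\mathbf 1)_+$. A round thus costs one projection onto $\cX$, one onto $\Delta_K$, and $O(Kd)$ other operations.

\subsection{Guarantee}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumptions~\ref{as:1} and~\ref{as:2} with $B=G=D=1$, the algorithm above satisfies, for all $d$, $K$, $T$ and $\cD$,
\[
\max\{R_\cA(T,\cD),\ \bar R_\cA(T,\cD)\}\le C\min\big\{\sqrt{T\log K},\ \kappa_T\log K\log T\big\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:reduce} and Lemma~\ref{lem:bench}, it suffices to show $\E\,\Reg\lesssim\cE_T$. If $T<nL$, then $\Reg\lesssim\sqrt{qT}\lesssim qL$ and we are done. So let $T\ge nL$. Then $qL\le\sqrt{qT}$, and hence $qL\le\cE_T$.

Consider the run of Algorithm~\ref{alg:main} on the same input with the guard deleted. It agrees with the actual run until the guard fires. The next two lemmas, and the symbols $r_j,c_j,W_j,U_j$ below, refer to this unguarded run. The lemmas are proved in Appendices~\ref{app:resid} and~\ref{app:center}.

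\begin{lemma}\label{lem:resid}
On every sample path, for all $1\le j\le J$ and $z\in\cZ$, we have $W_j>0$ and
\begin{equation}\label{eq:batch}
\sum_{t\in I_j}\ip{g_t}{z_t-z}\le1+W_{j-1}-W_j+\ip{r_{j+1}}{c_j-z}-\ip{r_j}{c_{j+1}-z}.
\end{equation}
Moreover,
\begin{equation}\label{eq:resid}
\|r_{j+1}\|_*^2\le144qLm_j\qquad\text{and}\qquad\sum_{j=1}^J\frac{\|r_{j+1}\|_*^2}{m_j}\lesssim qL .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:center}
$\E U_J\lesssim\kappa_TqL$.
\end{lemma}

Sum \eqref{eq:batch} over $j\le i$. The wealth terms telescope. Since $r_1=0$, the inner products add up to
\[
\sum_{j=2}^i\ip{r_j}{c_{j-1}-c_{j+1}}+\ip{r_{i+1}}{c_i-z}.
\]
The comparator $z$ now meets only the last residual, and we obtain the decomposition
\begin{equation}\label{eq:decomp}
\max_{z\in\cZ}\sum_{t\in I_1\cup\dots\cup I_i}\ip{g_t}{z_t-z}\le i+U_i+3\|r_{i+1}\|_* .
\end{equation}
By \eqref{eq:sched} and \eqref{eq:resid}, every residual has norm at most $30\sqrt{qT}$, and $\|r_{J+1}\|_*\lesssim qL$.

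If the guard never fires, then $U_J\le\sqrt{qT}$, and \eqref{eq:decomp} with $i=J$ gives $\Reg\lesssim qL+U_J$.

If it first fires after batch $i$, then $U_J\ge U_i>\sqrt{qT}$, while $U_i\le U_{i-1}+3\|r_i\|_*\le91\sqrt{qT}$. By \eqref{eq:decomp}, the first $i$ batches contribute $O(\sqrt{qT})$ to $\Reg$. So do the rounds played by {\it Hedge}+OGD.

In both cases $\Reg\lesssim qL+\min\{U_J,\sqrt{qT}\}$. Lemma~\ref{lem:center} now gives $\E\,\Reg\lesssim\cE_T$.
\end{proof}

\begin{remark}[Tightness]
Theorems~\ref{thm:lb}(a) and~\ref{thm:main} show that both minimax regrets are $\Theta(\sqrt{T\log K})$ for $T\ge256\ln K$. For $K=2$, fixed $\epsilon>0$ and large $T$, Theorem~\ref{thm:lb}(b) shows that the minimax regret over inputs with $\kappa\le a$ is $\Theta(a\log T)$ whenever $24\le a\le T^{1/2-\epsilon}$. We do not claim that the factor $\log K$ in the second term is optimal.
\end{remark}

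\begin{remark}[Intermediate rates]
If $\osc(\rho)=O(\rho^\beta)$ for some $\beta\in(0,1]$, then $\kappa_T=O(T^{(1-\beta)/2})$. The same algorithm then has regret $O(T^{(1-\beta)/2}\log K\log T)$.
\end{remark}

\section{Extension to Perturbed Inputs}
We next show that finite sensitivity is the typical case. For $w=(u,v)$, let $\cD^w$ be the law of the losses
\[
f_t^k(x)-\ip ux+v_k,\qquad k=1,\dots,K.
\]
The same $w$ is used in every round, and the algorithm is not told $w$. Regret on $\cD^w$ is measured with the perturbed losses.

\begin{theorem}\label{thm:generic}
Let $\cD$ be any input with $B,G\le\frac12$ and $D\le1$, and let $0<\sigma\le\frac14$. Let $w$ be uniform on the Euclidean ball of radius $\sigma$ about the origin in $\R^{d+K}$, and let $\cA$ be the algorithm of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For almost every $w$, $\kappa(\cD^w)<\infty$. Hence both regrets of $\cA$ on $\cD^w$ are $O(\log T)$, with a constant depending on $\cD^w$.
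\item $\E_w\,\kappa_T(\cD^w)\lesssim K(d+K)^2\sigma^{-1}\log T$. Hence
\[
\E_w\max\{R_\cA(T,\cD^w),\ \bar R_\cA(T,\cD^w)\}\lesssim\frac{K(d+K)^2\log K}{\sigma}\,\log^2T .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:generic}.

{\it Discussion:} Some exceptional inputs must exist. If all $K$ losses equal $\epsilon_tx$ on an interval, with fair random signs $\epsilon_t$, then every algorithm has true regret $\Theta(\sqrt T)$.

Finite sensitivity can also be checked directly in some cases. Suppose that $\cX$ is a polytope, $\mu$ is affine and the saddle point is unique. Then the graph of $\cS$ is a finite union of polyhedra. For such a map, $\cS(w)$ lies within distance $O(\|w\|_*)$ of $\cS(0)$ for all small $w$ \cite{Robinson}. So $\kappa<\infty$, and the regret is $O(\log T)$ although the mean losses have no curvature.

\section{Conclusions}
With i.i.d.\ input, the worst-case regret of {\it min-max} OCO is $\Theta(\sqrt{T\log K})$, with or without strong convexity. One first-order algorithm attains this rate, and also has regret $O(\kappa\log K\log T)$, which is logarithmic in $T$ for almost every affine perturbation of any input.

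Two questions remain. The first is whether the product $\log K\log T$ is necessary. The second concerns inputs with several saddle points. They have $\kappa=\infty$, so our bound for them is only $O(\sqrt{T\log K})$, and their true regret may be much smaller.

\appendix
\section{Proof of Lemma~\ref{lem:bench}}\label{app:bench}
We run the policy of Section~\ref{sec:warmup} and view the input as a random permutation, as in \cite{AD}. Let $\hat x$ be the minimizer of least Euclidean norm in the definition of $C_\opt$. It is a symmetric function of $\lambda_1,\dots,\lambda_T$.

Since $z^\star$ is a saddle point, $\E\,\theta^{\star\top}\lambda_t(x_t)=\E\,\theta^{\star\top}\mu(x_t)\ge\bar C_\opt/T$. Summing \eqref{eq:lin} at $z=(\hat x,\theta^\star)$ therefore gives
\begin{equation}\label{eq:b1}
\bar C_\opt\le\E\,\Reg+\sum_t\E\,\theta_t^\top\lambda_t(\hat x).
\end{equation}
Let $A_t=\ell_t^{-1}\sum_{s\ge t}\lambda_s(\hat x)$. For $s\ge t$, exchanging $\lambda_t$ and $\lambda_s$ preserves the law of the input and changes neither $\theta_t$ nor $\hat x$. Thus $\E\,\theta_t^\top\lambda_t(\hat x)=\E\,\theta_t^\top A_t$.

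The vectors $\lambda_1(\hat x),\dots,\lambda_T(\hat x)\in[-1,1]^K$ are exchangeable. Given their multiset, $A_t$ is the mean of $\ell_t$ draws without replacement from a population with mean $A_1$. So $\E(A_t-A_1)=0$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, each coordinate of $A_t-A_1$ exceeds $s$ in absolute value with probability at most $2\exp(-\ell_ts^2/2)$. A union bound and integration give
\[
\E\|A_t-A_1\|_q^2\le2\,\E\|A_t-A_1\|_\infty^2\lesssim q/\ell_t .
\]
Finally, $\theta_t^\top A_1\le C_\opt/T$. By H\"older's and the Cauchy--Schwarz inequalities,
\[
\sum_t\E\,\theta_t^\top A_t=\sum_t\E\,\theta_t^\top A_1+\sum_t\E\,(\theta_t-\theta^\star)^\top(A_t-A_1)\le\E C_\opt+O(\Gamma).
\]
Insert this in \eqref{eq:b1} and use \eqref{eq:Gamma} and \eqref{eq:oracle}. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
In all our instances, $\lambda_t(x)-\mu(x)$ does not depend on $x$. Hence $\E C_\opt\ge\E\min_x\sum_t\theta^{\star\top}\lambda_t(x)=\bar C_\opt$, so $\bar R_\cA\ge R_\cA$. It suffices to bound $R_\cA$.

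\paragraph{Part (a).} One objective has a slightly raised mean. It dominates by time $T$, but cannot be detected during a constant fraction of the horizon. Put
\[
\epsilon=16\sqrt{(\ln K)/T}\le1,\qquad\gamma=\sqrt{\epsilon/8},\qquad K'=\lfloor K/2\rfloor,\qquad\Lambda=\ln(1+K'/4),\qquad s_k=(-1)^k .
\]
Draw $I$ uniformly from $\{1,\dots,2K'\}$, once. Given $I$, let the $\zeta_t^k$ be independent signs, with mean $\epsilon$ if $k=I$ and mean $0$ otherwise. Let
\[
f_t^k(x)=\tfrac12x^2+\gamma s_kx+\tfrac12\zeta_t^k,\qquad N_k=\sum_t\zeta_t^k .
\]
Since $\gamma\le\frac12$, these losses and their derivatives are bounded by $1$. We bound $C_\cA$ below by objective $I$, and $C_\opt$ above by the cost of $x=-\gamma s_I$:
\begin{align*}
C_\cA&\ge\tfrac12N_I-\tfrac12\gamma^2T+\tfrac12\sum_t(x_t+\gamma s_I)^2,\\
C_\opt&\le\tfrac12N_I-\tfrac12\gamma^2T+\tfrac12\sum_{k\ne I}\big(N_k-N_I+\epsilon T/2\big)_+ .
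\end{align*}
The second line uses $4\gamma^2=\epsilon/2$. Given $I$, the variable $N_k-N_I+\epsilon T$ is centered, and by Hoeffding's inequality it exceeds $s>0$ with probability at most $\exp(-s^2/(4T))$. So each positive part has mean at most
\[
\int_{\epsilon T/2}^\infty \exp\Big(-\frac{s^2}{4T}\Big)\,ds\le\frac4\epsilon\exp\Big(-\frac{\epsilon^2T}{16}\Big)=\frac{4K^{-16}}\epsilon .
\]

Next we use the standard second-moment bound for mixtures \cite{IS}. Let $P_\pm$ be the law of the first $t-1$ rounds given $s_I=\pm1$, and let $P_0$ be their law when all signs are fair. If $t-1\le\Lambda/\epsilon^2$, then
\[
\chi^2(P_\pm\,\|\,P_0)=\frac{(1+\epsilon^2)^{t-1}-1}{K'}\le\frac14 .
\]
Each of $P_\pm$ is then within total variation distance $\frac14$ of $P_0$, so they are within $\frac12$ of each other. Since $(x+\gamma)^2+(x-\gamma)^2\ge2\gamma^2$, we get $\E\frac12(x_t+\gamma s_I)^2\ge\gamma^2/4$.

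There are at least $\Lambda/\epsilon^2$ such rounds, because $\Lambda\le\ln K$ gives $\Lambda/\epsilon^2<T$. Averaged over $I$, the true regret is therefore at least
\[
\frac{\Lambda}{32\epsilon}-\frac{2K^{-15}}\epsilon\ge\frac\Lambda{64\epsilon}\gtrsim\sqrt{T\log K},
\]
where we used $\Lambda\ge\ln\frac54$ and $\Lambda\gtrsim\log K$. Some value of $I$ attains at least the average.

\paragraph{Part (b).} Let $\gamma=\sqrt{6/a}\le\frac12$, and let the $\zeta_t$ be independent and uniform on $\{-\frac12,\frac12\}$. Define $\cD_a$ by
\[
f_t^{1}(x)=\tfrac12x^2+(\gamma x+\zeta_t),\qquad f_t^{2}(x)=\tfrac12x^2-(\gamma x+\zeta_t).
\]
With $Y_t=\sum_{s\le t}(\gamma x_s+\zeta_s)$, we have $C_\cA=\frac12\sum_tx_t^2+|Y_T|$.

\emph{Sensitivity.} For $K=2$ both norms are Euclidean. Put $s=\theta_1-\theta_2$ and $v'=(v_1-v_2)/2$. Up to a constant, the perturbed payoff is $\frac12x^2+s(\gamma x+v')-ux$. If $\|w\|_*\le\gamma^2/2$, then
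\[
x=-v'/\gamma,\qquad s=(u-x)/\gamma
\]
is an interior saddle point. It is the only one: strong convexity determines $x$, and stationarity in $x$ then determines $s$. It satisfies $\|z-z^\star\|\le|x|+|s|\le2\|w\|_*/\gamma^2$. So $\osc(\rho)\le4\rho/\gamma^2$ for $\rho\le\gamma^2/2$. For larger $\rho$, $\osc(\rho)\le3\le6\rho/\gamma^2$. Hence $\kappa\le a$.

\emph{Benchmark.} Let $N=\sum_t\zeta_t$. Use the action $-N/(\gamma T)$ if $|N|\le\gamma T/2$, and the action $0$ otherwise. In both cases the cost is at most $N^2/(\gamma^2T)$. Thus
\begin{equation}\label{eq:optb}
\E C_\opt\le1/(4\gamma^2).
\end{equation}

\emph{Online cost.} We test $Y_T$ against a bounded martingale, in the spirit of \cite{BSS}. Let $n_0=3\gamma^{-4}$ and $\alpha_t=1/(\gamma^2(T-t+n_0))$. Let $M_t$ be the martingale $\sum_{s\le t}\alpha_s\zeta_s$, stopped when its absolute value first exceeds $\frac12$. Its steps have size at most $\frac12$, so $|M_T|\le1$.

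Let $\pi_t$ be the probability that it has not stopped before round $t$. By Kolmogorov's inequality, $1-\pi_t\le\sum_s\alpha_s^2\le\gamma^{-4}/(n_0-1)\le\frac12$. Also,
\[
\E M_TN=\frac14\sum_t\pi_t\alpha_t,\qquad\sum_t\E M_{t-1}^2=\frac14\sum_t\pi_t\alpha_t^2(T-t)\le\frac1{4\gamma^2}\sum_t\pi_t\alpha_t .
\]
Since $x_t$ is chosen before round $t$, $\E M_Tx_t=\E M_{t-1}x_t$. Using $|Y_T|\ge M_TY_T$, we get
\begin{align*}
\E C_\cA&\ge\E M_TN+\sum_t\E\big(\tfrac12x_t^2+\gamma M_{t-1}x_t\big)\ge\E M_TN-\frac{\gamma^2}2\sum_t\E M_{t-1}^2\\
&\ge\frac18\sum_t\pi_t\alpha_t\ge\frac1{16\gamma^2}\ln\Big(1+\frac T{n_0}\Big).
\end{align*}
Subtract \eqref{eq:optb} and substitute $\gamma^2=6/a$.

\paragraph{Part (c).} Here $\gamma=\frac12$, and one action sequence serves all horizons. Let $F_T$ be the largest expected cost of $\cA$ over the horizons $t\le T$. Then $\E|Y_t|\le F_T$ for $t\le T$, and $\E\sum_{t\le T}x_t^2\le2F_T$.

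Let $b=\lceil T^{2/3}\rceil$. There are at least $T/(2b)$ disjoint blocks of $b$ consecutive rounds, so one of them has $\E\sum x_t^2\le4bF_T/T$. On that block, $\sum\zeta_t$ equals the increment of $Y$ minus $\frac12\sum x_t$. Khintchine's inequality and Cauchy--Schwarz give
\[
\frac{\sqrt b}3\le\E\Big|\sum\zeta_t\Big|\le2F_T+b\sqrt{F_T/T}.
\]
Hence $F_T\gtrsim T^{1/3}$. The cost at horizon $t$ is at most $t$, so the horizons $t\le T$ that attain $F_T$ tend to infinity with $T$. At these horizons the expected cost is $\gtrsim t^{1/3}$, while $\E C_\opt\le1$ by \eqref{eq:optb}. \qed

\section{Proof of Lemma~\ref{lem:resid}}\label{app:resid}
We argue by induction on $j$, with the additional claim $\|r_j\|_*\le m_j$. This holds for $j=1$. Fix a batch $j$, and write $m=m_j$ and $\tilde g_t=g_t+r_j/m$. Then $\|\tilde g_t\|_*\le3$ and $\|h_t\|_*\le6$.

\emph{Step 1 (projection).} We have $\ip{\nu_t}{y_t-z_t}=\|y_t-z_t\|$. By the optimality of $z_t$, also $\ip{\nu_t}{z_t-z}\ge0$ for all $z\in\cZ$. Hence
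\begin{equation}\label{eq:proj}
\ip{h_t}{y_t-z}\ge\ip{\tilde g_t}{z_t-z}+\ip{\tilde g_t}{y_t-z_t}+3\|y_t-z_t\|\ge\ip{\tilde g_t}{z_t-z}.
\end{equation}
Sum over $t\in I_j$. By the update of $V$, the left side sums to $1+W_{j-1}-W_j+\ip{r_{j+1}}{c_j-z}$. The right side sums to $\sum_t\ip{g_t}{z_t-z}+\ip{r_j}{c_{j+1}-z}$. This proves \eqref{eq:batch}.

With $z=c_j$, \eqref{eq:proj} shows that $V$ rises by at most $9$ in a round. It also rises by $1$ at the start of each batch. So $W_j\le10T$.

\emph{Step 2 (a large residual multiplies the wealth).} Let $V_\tau$ and $H_\tau$ be the values after $\tau$ rounds of the batch, and let $t$ be its $\tau$-th round. Then
\[
V_\tau=V_{\tau-1}(1+s_\tau),\qquad s_\tau=\frac{\ip{h_t}{\nabla\psi(H_{\tau-1})}}{36q(m+\tau)} .
\]
Since $\|H_{\tau-1}\|_*\le6m$ and $q\ge2$, we have $|s_\tau|\le\frac12$. In particular the wealth stays positive. By \eqref{eq:smooth} and $72\le36q$,
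\[
s_\tau\ge\frac{\psi(H_\tau)-\psi(H_{\tau-1})-18q}{36q(m+\tau)},\qquad s_\tau^2\le\frac{72\,\psi(H_{\tau-1})}{(36q)^2(m+\tau)^2}\le\frac{\psi(H_{\tau-1})}{36q(m+\tau)^2}.
\]
Now use $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, and $\frac1i+\frac1{i^2}\le\frac1{i-1}$ with $i=m+\tau$. This gives
\[
\ln\frac{V_\tau}{V_{\tau-1}}\ge\frac{\psi(H_\tau)}{36q(m+\tau)}-\frac{\psi(H_{\tau-1})}{36q(m+\tau-1)}-\frac1{2m}.
\]
Summing over $\tau\le m$, with $H_0=0$ and $H_m=r_{j+1}$, we obtain
\begin{equation}\label{eq:wealth}
\frac{\|r_{j+1}\|_*^2}{144qm_j}\le\frac12+\ln\frac{W_j}{W_{j-1}+1}.
\end{equation}

\emph{Step 3 (conclusion).} The right side of \eqref{eq:wealth} is at most $\frac12+\ln(10T)\le L$. This is the first bound in \eqref{eq:resid}. For $j<J$, \eqref{eq:sched} then gives $\|r_{j+1}\|_*^2\le864qLm_{j+1}\le m_{j+1}^2$, which completes the induction.

Finally, sum \eqref{eq:wealth} over $j$. Since $W_0=0$, the logarithms add up to at most $\ln W_J\le L$. Thus $\sum_j\|r_{j+1}\|_*^2/m_j\le144q(J/2+L)\lesssim qL$. \qed

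\section{Proof of Lemma~\ref{lem:center}}\label{app:center}
Write $a=\kappa_T\ge1$ and $\delta=a/\sqrt T$. Let
\[
e_j=\|c_j-z^\star\|,\qquad Q=\sum_{j=1}^Jm_je_{j+1}^2,\qquad\Xi_j=\sum_{t\in I_j}\xi_t .
\]
By \eqref{eq:sched} and $e_1\le3$,
\begin{equation}\label{eq:shift}
\sum_{j=1}^Jm_je_j^2\le9m_1+6Q\lesssim Q+qL .
\end{equation}
We will show that $\E Q\lesssim a^2qL$.

\emph{Step 1 (a nearby comparator for each batch).} Take conditional expectations in \eqref{eq:lin} for $z$ in a countable dense subset of $\cZ$. By continuity, almost surely,
\[
\ip{\bar g_t}{z_t-z}\ge\theta^\top\mu(x_t)-\theta_t^\top\mu(x)\qquad\text{for all $t$ and all }z=(x,\theta)\in\cZ.
\]
Fix such a sample path and a batch $j$. By duality of the norms, there is a $w$ with
\[
\|w\|_*=\frac{e_{j+1}}{2a},\qquad\ip w{c_{j+1}-z^\star}=\frac{e_{j+1}^2}{2a}.
\]
Pick $z\in\cS(w)$. By \eqref{eq:calm}, $\|z-z^\star\|\le e_{j+1}/2+\delta$. Since $c_{j+1}$ is the average of the $z_t$ over $I_j$, Jensen's inequality and \eqref{eq:saddle} give
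\begin{equation}\label{eq:growth}
\frac1{m_j}\sum_{t\in I_j}\ip{\bar g_t}{z_t-z}\ge\ip w{c_{j+1}-z}\ge\frac{e_{j+1}}{2a}\Big(\frac{e_{j+1}}2-\delta\Big)\ge\frac{e_{j+1}^2}{8a}-\frac{\delta^2}{2a}.
\end{equation}

\emph{Step 2 (comparison with the batch inequality).} We have
\[
\sum_{t\in I_j}\ip{\bar g_t}{z_t-z}=\sum_{t\in I_j}\ip{g_t}{z_t-z}-\sum_{t\in I_j}\ip{\xi_t}{z_t-z^\star}+\ip{\Xi_j}{z-z^\star}.
\]
Put $\beta_j=\|r_j\|_*+\|r_{j+1}\|_*+\|\Xi_j\|_*$ and $\eta_j=e_j+2e_{j+1}+\delta$. The distances from $z$ to $c_j$, $c_{j+1}$ and $z^\star$ are all at most $\eta_j$. So \eqref{eq:batch} and \eqref{eq:growth} yield
\begin{equation}\label{eq:key}
\frac{m_je_{j+1}^2}{8a}\le\frac{m_j\delta^2}{2a}+1+W_{j-1}-W_j-\sum_{t\in I_j}\ip{\xi_t}{z_t-z^\star}+\beta_j\eta_j .
\end{equation}
The point $z$ depended on the whole batch, but it no longer appears in \eqref{eq:key}.

\emph{Step 3 (summation).} By \eqref{eq:mart}, $\E\|\Xi_j\|_*^2\le16qm_j$. Together with \eqref{eq:sched}, \eqref{eq:resid} and \eqref{eq:shift}, this gives
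\[
\E\sum_j\frac{\beta_j^2}{m_j}\lesssim qL,\qquad\E\sum_jm_j\eta_j^2\lesssim Y,\qquad\text{where } Y:=\E Q+qL+a^2<\infty .
\]
Sum \eqref{eq:key} over $j$ and take expectations. The wealth terms add up to $-W_J\le0$, and the terms $\ip{\xi_t}{z_t-z^\star}$ have mean zero. By Cauchy--Schwarz,
\[
\frac{\E Q}{8a}\le\frac a2+J+O\big(\sqrt{qLY}\big).
\]
As $a\ge1$ and $J\lesssim L$, it follows that $Y\lesssim a^2qL+a\sqrt{qLY}$. Hence $Y\lesssim a^2qL$.

Finally, $U_J\le\sum_{j=2}^J\|r_j\|_*(e_{j-1}+e_{j+1})$. Cauchy--Schwarz with \eqref{eq:sched}, \eqref{eq:resid} and \eqref{eq:shift} gives $\E U_J\lesssim\sqrt{qLY}\lesssim aqL$. \qed

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
In this appendix, $|\cdot|$ is the Euclidean norm on $\R^N$, $N=d+K$, and $\mathbb B(w,\rho)$ is the closed Euclidean ball. For $|w|\le\sigma$, the input $\cD^w$ satisfies our assumptions with $B=G=D=1$, and its saddle-point map is $\cS(w+\cdot)$. By Theorem~\ref{thm:main}, only the claims about sensitivity need proof.

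The map $\cS$ has nonempty compact convex values in $\cZ$. It is the inverse of the monotone operator associated with the saddle function $\theta^\top\mu(x)$ on $\cZ$, so it is maximal monotone \cite{Rock}. We use two classical facts about such maps \cite[Chapter 12]{RW}.
\begin{itemize}[leftmargin=*]
\item \emph{Minty's theorem.} For $\epsilon>0$, the map $\cJ=(\mathrm{Id}+\epsilon\cS)^{-1}$ is single-valued and $1$-Lipschitz on all of $\R^N$.
\item \emph{Mignot's theorem.} At almost every $w$ in the interior of the domain, which here is $\R^N$, the set $\cS(w)$ is a single point $z$, and there is a matrix $A$ with $\sup_{z'\in\cS(w+h)}|z'-z-Ah|=o(|h|)$ as $h\to0$.
\end{itemize}

\paragraph{Part (a).} At a point $w$ given by Mignot's theorem, the ratio $\osc(\rho)/\rho$ for $\cD^w$ is bounded for small $\rho$. It is bounded for the remaining $\rho$ because $\osc\le3$.

\paragraph{Part (b).} We use a volume argument in the spirit of \cite{AA}. Let $\omega(w,\rho)\le2$ be the Euclidean diameter of $\cS(\mathbb B(w,\rho))$. We claim that
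\begin{equation}\label{eq:vol}
\E_w\,\omega(w,\rho)\lesssim N^2\rho/\sigma\qquad\text{for all }\rho>0 .
\end{equation}
This is trivial for $\rho>\sigma/N^2$. Otherwise put $\epsilon=\sigma/N$ and $b=N\rho\le\sigma/N$, and consider
\[
F_w=\cJ^{-1}(\mathbb B(w,\rho))=\{w'+\epsilon z:\ w'\in\mathbb B(w,\rho),\ z\in\cS(w')\}.
\]
The map $\cS$ has a closed graph and nonempty convex values in a compact set. So $F_w$ is compact and connected. By monotonicity, its diameter is at least $\epsilon\,\omega(w,\rho)$.

Take points of $F_w$ at distances $0,2b,4b,\dots$ from one end of a diameter. This gives at least $\epsilon\,\omega(w,\rho)/(2b)$ disjoint open balls of radius $b$ with centers in $F_w$. Since $\cJ$ is $1$-Lipschitz, all of them lie in $\cJ^{-1}(\mathbb B(w,b+\rho))$. Writing $\mathrm{vol}_s$ for the volume of a ball of radius $s$, we get
\[
\frac{\epsilon\,\omega(w,\rho)}{2b}\,\mathrm{vol}_b\le\mathrm{vol}\{y:|\cJ(y)-w|\le b+\rho\}.
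\]
For $|w|\le\sigma$, every $y$ in this set has $|y|\le\sigma+b+\rho+2\epsilon\le\sigma(1+4/N)$. Average over $w$ and exchange the two integrals:
\[
\frac{\epsilon\,\E_w\omega(w,\rho)}{2b}\le\frac{\mathrm{vol}_{b(1+1/N)}}{\mathrm{vol}_b}\cdot\frac{\mathrm{vol}_{\sigma(1+4/N)}}{\mathrm{vol}_\sigma}\le\exp(5).
\]
This proves \eqref{eq:vol}.

We have $\|z\|\le\sqrt K|z|$ and $|h|\le\sqrt K\|h\|_*$. So for $\cD^w$, $\osc(\rho)\le\sqrt K\,\omega(w,\sqrt K\rho)$, and \eqref{eq:vol} gives $\E_w\osc(\rho)/\rho\lesssim KN^2/\sigma$. Since $\osc$ is nondecreasing and at most $3$,
\[
\kappa_T\le3+2\sum_{0\le i\le\frac12\log_2T}2^i\,\osc(2^{-i}).
\]
Taking expectations gives $\E_w\,\kappa_T(\cD^w)\lesssim KN^2\sigma^{-1}\log T$. \qed

\end{document}
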